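# The Exact Range of Relaxation Parameters in a Forward-Backward-Forward Algorithm for Quasimonotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yin and Hussain proved weak convergence of a self-adaptive forward-backward-forward algorithm for Lipschitz quasimonotone variational inequalities. They assumed a dual solution, finitely many feasible zeros that are not dual solutions, a demiclosedness condition, and relaxation parameters $\mu_k\in(0,1]$ bounded away from zero. We determine all prescribed positive sequences $\{\mu_k\}$ for which their theorem is true. If $\delta\in(0,1)$ is the constant of the step size rule, these are the sequences with $\sum\mu_k=\infty$ and $\limsup\mu_k\le 2/(1+\delta)$ whose self-weighted means, over all intervals of sufficiently large weight, stay uniformly below $2/(1+\delta)$. Every other sequence fails on an unconstrained problem in the plane. In particular, the Krasnoselskii–Mann condition is not sufficient.

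## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $f$ maps $H$ into itself. The variational inequality of Stampacchia [1] asks for $u\in C$ with

$$\langle f(u),x-u\rangle\ge0,\quad\forall x\in C.\tag{1}$$

We write $\mathrm{Sol}(C,f)$ for its set of solutions, and

$$\mathrm{Sol}^d(C,f)=\{u\in C:\langle f(x),x-u\rangle\ge0,\ \forall x\in C\}$$

for the set of dual solutions. The latter is contained in the former when $f$ is continuous. A zero of $f$ in $C\setminus \mathrm{Sol}^d(C,f)$ will be called *exceptional*.

Korpelevich's extragradient method [2] for (1) uses two projections per iteration, while Tseng's method [3] uses one. Boţ, Csetnek, and Vuong [4] studied the relaxed form of Tseng's method,

$$\begin{cases}v^k=P_C(u^k-\lambda f(u^k)),\\ u^{k+1}=(1-\mu_k)u^k+\mu_k\big(v^k+\lambda(f(u^k)-f(v^k))\big).\end{cases}\tag{2}$$

Their operator is pseudomonotone, $\eta$-Lipschitz, and sequentially weakly continuous, and $\lambda\eta<1$. They allow under-relaxation bounded away from zero, or over-relaxation with $\limsup\mu_k<2/(1+\lambda\eta)$. The corresponding bound for a self-adaptive step size with constant $\delta$ is $2/(1+\delta)$; see [5].

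Liu and Yang [6] treated quasimonotone operators with finitely many exceptional zeros. Yin and Hussain [7] weakened their continuity assumption and admitted relaxation parameters $\mu_k\in(0,1]$ with $\liminf\mu_k>0$. The assumption on the zeros was later relaxed in [8].

These results give sufficient conditions on $\{\mu_k\}$. Fixed point theory [9, 10] suggests that the final answer should be the Krasnoselskii–Mann condition

$$0<\mu_k\le\mu^*,\qquad\sum_k\mu_k(\mu^*-\mu_k)=\infty,\qquad\text{where }\mu^*=\frac2{1+\delta}.\tag{3}$$

Santamaria [11] has recently shown that a series condition of this type is exact for an extended Douglas–Rachford method, among sequences within the pointwise bound. One might also hope to exceed $\mu^*$ from time to time, since gradient descent tolerates occasional long steps [12].

In this paper, we give a necessary and sufficient condition on an arbitrary positive sequence $\{\mu_k\}$ for the theorem of [7] to hold. Neither expectation is met. A sequence tending to $\mu^*$ fails, however slowly it does so. A sequence that exceeds $\mu^*$ by a fixed amount infinitely often fails, however rarely it does so. On the other hand, some sequences with $\mu_k>\mu^*$ for every second $k$ succeed. The main work is the construction of a planar counterexample for each excluded sequence. We also prove that (3) does suffice in two special cases, which explains the form of the counterexamples.

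## 2. Preliminaries

We write $t_+=\max\{t,0\}$ and use $\rightharpoonup$ for weak convergence. The operator $f$ is *quasimonotone* if there are no $x,y\in H$ with

$$\langle f(x),y-x\rangle>0\quad\text{and}\quad\langle f(y),x-y\rangle>0.\tag{4}$$

Multiplication by a nonnegative function preserves this property. The projection onto $C$ satisfies

$$\langle x-P_Cx,\,y-P_Cx\rangle\le0,\quad\forall x\in H,\ y\in C.\tag{5}$$

The next two lemmas are known in substance; see [4, 5] and [13], respectively.

**Lemma 1.** *Let $x^*\in\mathrm{Sol}^d(C,f)$, $u\in H$, and $\lambda,\mu>0$. Put $v=P_C(u-\lambda f(u))$, $r=u-v$, and $d=r-\lambda(f(u)-f(v))$. If $\|r-d\|\le t\|r\|$ with $0\le t<1$, then $(1-t)\|r\|\le\|d\|\le(1+t)\|r\|$ and*

$$\|u-x^*\|^2-\|u-\mu d-x^*\|^2\ge\mu\big(2\langle r,d\rangle-\mu\|d\|^2\big)\ge\mu\Big(\frac2{1+t}-\mu\Big)\|d\|^2.\tag{6}$$

*Proof.* The bounds on $\|d\|$ follow from the triangle inequality. By (5), $\langle d,v-x^*\rangle\ge\lambda\langle f(v),v-x^*\rangle\ge0$, which gives the first inequality in (6). The second follows by squaring the hypothesis:

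$$2\langle r,d\rangle\ge\|d\|^2+(1-t^2)\|r\|^2\ge\frac2{1+t}\|d\|^2.\qquad\square\tag{7}$$

**Lemma 2.** *Let $u\in H$, $0<\lambda\le\lambda'$, $r=u-P_C(u-\lambda f(u))$, and $r'=u-P_C(u-\lambda'f(u))$. Then $\|r\|\le\|r'\|\le(\lambda'/\lambda)\|r\|$.*

*Proof.* Two applications of (5) give $\langle r/\lambda-r'/\lambda',r-r'\rangle\le0$. By the Cauchy–Schwarz inequality, $(\|r\|-\|r'\|)(\|r\|/\lambda-\|r'\|/\lambda')\le0$. $\square$

## 3. Main Results

We work under the hypotheses of [7].

(C1) $f$ is quasimonotone on $H$.

(C2) $f$ is $\eta$-Lipschitz on $H$ for some $\eta>0$.

(C3) There is a dual solution, and there are finitely many exceptional zeros.

(C4) If $x^k\rightharpoonup x$ and $\liminf\|f(x^k)\|=0$, then $f(x)=0$.

In finite dimensions, (C4) follows from (C2). The algorithm is that of [7], with no restriction on the positive relaxation parameters.

**Algorithm 1.** Fix $\delta\in(0,1)$, $\lambda_0>0$, $u^0\in H$, and $\{\mu_k\}\subset(0,\infty)$. For $k\ge0$:

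*Step 1.* Compute
$$v^k=P_C(u^k-\lambda_kf(u^k)),\qquad r^k=u^k-v^k,\qquad d^k=r^k-\lambda_k(f(u^k)-f(v^k)).$$

*Step 2.* Set $u^{k+1}=u^k-\mu_kd^k$ and
$$\lambda_{k+1}=\begin{cases}\min\big\{\lambda_k,\ \delta\|r^k\|/\|f(u^k)-f(v^k)\|\big\},&f(u^k)\ne f(v^k),\\ \lambda_k,&\text{otherwise.}\end{cases}$$

*Remark 3.* We omit the stopping test, since the run is constant once $r^k=0$. Under (C2), $\lambda_k$ decreases to some $\tilde\lambda\ge\min\{\lambda_0,\delta/\eta\}$. Thus Lemma 1 applies for large $k$ with $t=\delta_k:=\delta\lambda_k/\lambda_{k+1}$, and $\delta_k\to\delta$. If $C=H$, then $r^k=\lambda_kf(u^k)$ and $d^k=\lambda_kf(v^k)$.

With $\mu^*=2/(1+\delta)$, consider the following conditions.

(R1) $\sum_k\mu_k=\infty$.

(R2) $\limsup_k\mu_k\le\mu^*$.

(R3) There are $T,c>0$ such that every finite interval $I$ of indices with $\sum_{k\in I}\mu_k\ge T$ satisfies
$$\frac{\sum_{k\in I}\mu_k^2}{\sum_{k\in I}\mu_k}\le\mu^*-c.$$

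We call $\sum_{k\in I}\mu_k$ the *weight* of a set $I$ of indices.

**Theorem 4.** *For $\delta\in(0,1)$ and $\{\mu_k\}\subset(0,\infty)$, the following are equivalent.*

*(i) For all $H,C,f$ satisfying (C1)–(C4), and all $u^0$ and $\lambda_0$, Algorithm 1 converges weakly to a point of $\mathrm{Sol}(C,f)$.*

*(ii) Statement (i) holds when $H=C=\mathbb R^2$ and $\lambda_0=1$.*

*(iii) Conditions (R1)–(R3) hold.*

We first prove sufficiency and then construct the counterexamples. The following lemma is the concluding argument of [6, 7], with a shortened proof.

**Lemma 5.** *Assume (C1)–(C4).*

*(a) If $u^k\rightharpoonup p$ and $r^k\to0$ along a subsequence, then $p$ is a dual solution or an exceptional zero.*

*(b) If $r^k\to0$, $u^{k+1}-u^k\to0$, and $\|u^k-x^*\|$ converges for each dual solution $x^*$, then $\{u^k\}$ converges weakly to a solution.*

*Proof.* (a) We work along the subsequence. Since $v^k\rightharpoonup p$, we have $p\in C$. Suppose that $f(p)\ne0$, so that $\liminf\|f(u^k)\|>0$ by (C4). For $x\in C$, (5) gives $\liminf\langle f(u^k),x-u^k\rangle\ge0$. Hence there are $\epsilon_k\to0$ such that $x^k=x+\epsilon_kf(u^k)$ satisfies $\langle f(u^k),x^k-u^k\rangle>0$ for large $k$. By (C1), $\langle f(x^k),x^k-u^k\rangle\ge0$. In the limit, $\langle f(x),x-p\rangle\ge0$.

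(b) If two weak cluster points $p,q$ are dual solutions, then $\langle u^k,p-q\rangle$ converges, which forces $p=q$. By (a) and (C3), there are therefore finitely many weak cluster points, all of them solutions. Choose $e\in H$ such that $\langle\cdot,e\rangle$ is injective on them. The bounded sequence $\langle u^k,e\rangle$ has increments tending to zero, so its cluster set is an interval. This set is finite, so there is only one weak cluster point. $\square$

**Proposition 6.** *Under (C1)–(C4) and (R1)–(R3), Algorithm 1 converges weakly to a solution.*

*Proof.* By (R1) and (R2), the indices can be split into consecutive intervals $I_0,I_1,\dots$ with weights between $T$ and $T+\sup\mu_k<\infty$. Put $k_n=\min I_n$ and $D_n=\max_{k\in I_n}\|d^k\|^2$.

The function $\varrho(u)=\|u-P_C(u-\tilde\lambda f(u))\|$ is Lipschitz. By Lemmas 1 and 2, the quantities $\varrho(u^k)$, $\|r^k\|$, and $\|d^k\|$ are within constant factors of one another for large $k$. Hence $\varrho(u^{k+1})\le(1+O(\mu_k))\varrho(u^k)$. Consequently there is $B>0$ such that, for large $n$,

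$$D_{n+1}\le B\|d^k\|^2,\quad\forall k\in I_n.\tag{8}$$

Let $x^*$ be a dual solution and put $E_k=\|u^k-x^*\|^2$. For large $k$, (6) gives

$$E_{k+1}\le E_k-\mu_k(\mu^*-\mu_k)_+\|d^k\|^2+\epsilon_k\mu_k\|d^k\|^2,\tag{9}$$

where $\epsilon_k=(\mu_k-\mu^*)_++\mu^*-2/(1+\delta_k)\to0$.

By (R3), $\sum_{k\in I_n}\mu_k(\mu^*-\mu_k)_+\ge cT$. Put $c'=cT/(2B)$. Summing (9) over $I_n$ and using (8), we obtain $E_{k_{n+1}}\le E_{k_n}-2c'D_{n+1}+c'D_n$ for large $n$, that is,

$$E_{k_{n+1}}+c'D_{n+1}\le(E_{k_n}+c'D_n)-c'D_{n+1}.$$

Thus $\sum D_n<\infty$. It follows that $r^k\to0$, $u^{k+1}-u^k\to0$, and $\sum\mu_k\|d^k\|^2<\infty$. By (9), $E_k$ converges, and Lemma 5(b) applies. $\square$

Next, we rule out long steps. In the example, the iterate almost stands still until just before a long step, so the other steps cannot undo its effect.

**Proposition 7.** *Suppose that (R2) fails. Then there is an operator on $H=C=\mathbb R^2$, satisfying (C1)–(C4) and having no exceptional zero, for which the run with $\lambda_0=1$ and $u^0=(1,0)$ satisfies $\|u^k\|\to\infty$.*

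*Proof.* Take $\hat\mu>\mu^*$ and indices $k_1<k_2<\cdots$ with $\mu_{k_n}\ge\hat\mu$, and put $k_0=-1$. Choose successively $\kappa\in(1,1+\delta)$, $\alpha\in(0,1/2]$, and $\varepsilon\in(0,1/4)$ such that

$$\hat\mu\kappa>2,\qquad(\kappa-1)^2+\alpha^2\le\delta^2,\qquad\hat\mu\kappa(1-2\varepsilon)-1\ge\frac1{1-2\varepsilon}.$$

Put $L=(1-2\varepsilon)/\varepsilon$, $K=(1+L)/\alpha\ge2L$, and $P_n=\prod_{k_{n-1}<k<k_n}(1+\kappa L\mu_k)$. Starting from $b_1=1$, define

$$a_n=\frac{b_n}{1-\varepsilon/P_n},\qquad s_n=\frac{\varepsilon a_n}{P_n},\qquad b_{n+1}=a_n\big(\mu_{k_n}\kappa(1-2\varepsilon)-1+\varepsilon\big).$$

Then $b_n=a_n-s_n$ and $a_n\le(1-2\varepsilon)a_{n+1}$, so $a_n\to\infty$. The even function

$$\rho(t)=L\min\Big\{|t|,\ \inf_n\max\{s_n,\big||t|-a_n\big|\}\Big\}$$

is $L$-Lipschitz and positive for $t\ne0$. It satisfies $\rho(a_n-s)=Ls$ for $s_n\le s\le\varepsilon a_n$.

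Let $Z=\{0\}\times[0,\infty)$. For $x\notin Z$, put $\chi(x)=1$ if $x_2\le0$, and $\chi(x)=(1-Kx_2/\rho(x_1))_+$ if $x_2>0$. Define

$$A(x)=\Big(\frac{x_1}{|x_1|+(-x_2)_+},\,-\alpha\chi(x)\Big),$$
$$M(x)=\min\Big\{\big(\rho(x_1)-K(x_2)_+\big)_++\frac\kappa\alpha|x_2|,\ K\operatorname{dist}(x,Z)\Big\}.$$

Set $f=MA$ outside $Z$ and $f=0$ on $Z$. This operator commutes with the reflection $x_1\mapsto-x_1$.

*Condition (C2).* The function $M$ is Lipschitz, and $A$ is bounded and locally Lipschitz outside $Z$. Almost everywhere, $\|\nabla A_1\|\le3/\operatorname{dist}(x,Z)$, so $M\nabla A_1$ is bounded. In the region $0\le Kx_2\le\rho(x_1)$, we have $\|\nabla\chi\|=O(1/\rho(x_1))$ and $M=O(\rho(x_1))$. Elsewhere $\chi$ is locally constant. Thus $f$ has a bounded derivative almost everywhere outside $Z$. Together with $\|f(x)\|\le2K\operatorname{dist}(x,Z)$, this proves (C2).

*Condition (C1).* Suppose that $x,y$ satisfy (4), with $\Delta=y_2-x_2\ge0$. Then

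$$A_1(x)(y_1-x_1)>\alpha\chi(x)\Delta\ge0,\qquad A_1(y)(y_1-x_1)<\alpha\chi(y)\Delta.$$

After a reflection, $0<x_1<y_1$. Hence $A_1(y)\ge A_1(x)$, and so $\chi(x)<\chi(y)$. This forces $y_2\ge x_2>0$, so that $A_1(y)=1$ and $y_1-x_1<\Delta$. With $t=Ky_2/\rho(y_1)\in(0,1)$, we get

$$Kx_2=t\rho(y_1)-K\Delta\le t\rho(x_1)+L\Delta-K\Delta\le t\rho(x_1).$$

Therefore $\chi(x)\ge1-t=\chi(y)$, a contradiction.

*Condition (C3).* The zero set of $f$ is $Z$. For $z\in Z$ and $x\notin Z$, we have $\langle A(x),x-z\rangle\ge A_1(x)x_1-\alpha\chi(x)x_2$. This is clearly nonnegative if $x_2\le0$. If $x_2>0$, it is nonnegative because $\chi(x)x_2\le\rho(x_1)/K\le|x_1|$. So every zero is a dual solution.

*The run.* Suppose that $\lambda_k=1$ and $u^k=(a_n-s,0)$ with $s_n\le s\le\varepsilon a_n$. Then

$$f(u^k)=Ls(1,-\alpha),\qquad v^k=(a_n-(1+L)s,\ \alpha Ls).$$

Here $v_1^k\ge\varepsilon a_n\ge s$ and $\rho(v_1^k)\le Ls+L^2s=Kv^k_2$. Thus $f(v^k)=\kappa Ls(1,0)$. By the choice of $\alpha$, $\lambda_{k+1}=1$, and the step replaces $s$ by $(1+\kappa L\mu_k)s$.

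Consequently, if $u^{k_{n-1}+1}=(b_n,0)$, then $u^{k_n}=((1-\varepsilon)a_n,0)$ and $u^{k_n+1}=(-b_{n+1},0)$. By symmetry and induction, $\|u^k\|\ge(1-\varepsilon)a_n$ for $k_{n-1}<k\le k_n$. $\square$

The necessity of (R3) is more delicate. We shall make the iterates travel around a circle infinitely often. Each lap is made during a stretch in which $\mu_k$ is essentially $\mu^*$, and it costs almost no distance to the dual solution. Between laps, the iterates wait near an exceptional zero.

Call a finite interval of indices a *$(J,\xi)$-window* if it contains $J$ marked indices with $|\mu_k-\mu^*|\le\xi$, and its other indices have total weight at most $\xi$.

**Lemma 8.** *If (R1) and (R2) hold and (R3) fails, then for all $J\ge1$ and $\xi>0$ there are $(J,\xi)$-windows starting arbitrarily late.*

*Proof.* There are intervals $I_n$ of weight $S_n\ge n$ with $\sum_{I_n}\mu_k(\mu^*-\mu_k)<S_n/n$. By (R2), $\sum_{I_n}\mu_k(\mu_k-\mu^*)_+=o(S_n)$. Hence $\sum_{I_n}\mu_k|\mu^*-\mu_k|=o(S_n)$.

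Given $N$, mark the indices $k\ge N$ with $|\mu_k-\mu^*|\le\xi$. The unmarked indices of $I_n$ have weight $o(S_n)$, so $I_n$ has at least $(1-o(1))S_n/(\mu^*+\xi)$ marked indices. Consecutive groups of $J$ of these span disjoint intervals, whose number is at least a constant times $S_n$. One of them has unmarked weight $o(1)$. $\square$

We now define a family of operators on $H=C=\mathbb R^2=\mathbb C$. Assume that $\sup\mu_k<\infty$. Until the end of Proposition 10, the constants in $O(\cdot)$ depend only on $\delta$ and $\sup\mu_k$, and $\varepsilon>0$ is sufficiently small in terms of these two numbers.

Put $\theta_j=\pi e^{\varepsilon j}$ for integers $j\le0$, and $\theta_j=2\pi-\theta_{-j}$ for $j\ge0$. Let

$$\gamma_j=\tfrac12(\theta_{j+1}-\theta_j),\quad\varphi_j=\theta_j+\gamma_j,\quad U_j=e^{i\theta_j},\quad V_j=\tfrac12(U_j+U_{j+1})=e^{i\varphi_j}\cos\gamma_j.$$

Then $\gamma_j=O(\varepsilon)$ and $\gamma_{j+1}/\gamma_j=1+O(\varepsilon)$. Define $\omega$ and $\beta$ on $(0,2\pi)$ by linear interpolation of the values

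$$\omega(\theta_j)=\omega(\varphi_j)=\varphi_j,\qquad\beta(\theta_j)=\sin\gamma_j,\qquad\beta(\varphi_j)=\tan\gamma_j.$$

Extend them continuously to $\mathbb R$ so that $\omega(\theta)-\theta$ and $\beta(\theta)$ are $2\pi$-periodic. The function $\omega$ is nondecreasing and $3$-Lipschitz, with $0\le\omega(\theta)-\theta=O(\varepsilon)$. The function $\beta$ is $O(\varepsilon)$-Lipschitz and vanishes exactly on $2\pi\mathbb Z$.

Let $\Gamma$ be the closed set formed by the rays from $0$ through $1$ and through the points $U_j$. For $x=|x|e^{i\theta}\ne0$, put

$$\nu(x)=ie^{i\omega(\theta)},\qquad b(x)=|x|\beta(\theta),\qquad m(x)=b(x)+\delta\min\{b(x),2\operatorname{dist}(x,\Gamma)\}.$$

We have $|\nu(x)-\nu(y)|=O(|x-y|/|x|)$. The functions $b$ and $b\nu$, extended by zero at the origin, are $O(\varepsilon)$-Lipschitz. Also $\operatorname{dist}(x,\Gamma)\le2b(x)$, so

$$b+\tfrac\delta2\operatorname{dist}(\cdot,\Gamma)\le m\le(1+\delta)b.\tag{10}$$

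Since $V_j-U_j=ie^{i\varphi_j}\sin\gamma_j$ and $\operatorname{dist}(V_j,\Gamma)=\sin\gamma_j\cos\gamma_j$, we also have

$$(b\nu)(U_j)=(b\nu)(V_j)=V_j-U_j,\qquad m(U_j)=b(U_j),\qquad m(V_j)=(1+\delta)b(V_j).\tag{11}$$

A *floor* is a nonnegative $\varepsilon$-Lipschitz function $g$ on $\mathbb C$ with $g(0)=0$. For a floor $g$, define

$$M_g=\max\{m,g\},\qquad f_g=-M_g\nu,\qquad f_g(0)=0.$$

The nonzero zeros of $f_g$ are the positive real numbers at which $g$ vanishes.

**Lemma 9.** *For every floor $g$, the operator $f_g$ is Lipschitz and quasimonotone, and $0$ is a dual solution. Moreover, if $y=x-f_g(x)$, then*

$$|f_g(x)-f_g(y)|\le\delta|x-y|,\tag{12}$$

*with strict inequality when $x\notin\Gamma$.*

*Proof.* Write $M=M_g$. This function is Lipschitz and $M(x)=O(\varepsilon)|x|$, so $f_g$ is Lipschitz. Also $\langle f_g(x),x\rangle=M(x)|x|\sin(\omega(\theta)-\theta)\ge0$.

Suppose that $x=|x|e^{i\theta}$ and $y=|y|e^{i\varphi}$ satisfy (4). By symmetry, we may assume $0\le\varphi-\theta\le\pi$. Put

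$$G(\psi)=\langle ie^{i\psi},y-x\rangle=|x|\sin(\psi-\theta)+|y|\sin(\varphi-\psi).$$

Then $G(\omega(\theta))<0<G(\omega(\varphi))$. Since $G\ge0$ on $[\theta,\varphi]$, we have $\varphi<\omega(\theta)\le\omega(\varphi)<\varphi+\pi$. So $e^{i\omega(\theta)}$ is a nonnegative combination of $e^{i\varphi}$ and $e^{i\omega(\varphi)}$. This gives $G(\omega(\theta))\ge0$, a contradiction.

To prove (12), let $x\ne0$, $y=x+M(x)\nu(x)$, and $\sigma=M(x)-b(x)$. Let $x'$ be a point of $\Gamma$ nearest to $x$; it is nonzero because $|x-x'|\le2b(x)$. Put $y'=x'+b(x')\nu(x')$. By (11) and homogeneity, $b(y')=b(x')$ and $\nu(y')=\nu(x')$. This also holds if $x'$ is a positive real number, since then $y'=x'$.

By (10), $|x-x'|\le2\sigma/\delta$. Hence

$$y-y'=(x-x')+\big((b\nu)(x)-(b\nu)(x')\big)+\sigma\nu(x)=O(\sigma).$$

Comparing $x$ with $x'$ and $y$ with $y'$, we obtain

$$|b(y)-b(x)|=O(\varepsilon)\sigma,\qquad M(x)|\nu(y)-\nu(x)|=O(\varepsilon)\sigma.$$

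By (10), $|m(y)-m(x)|\le\delta b(x)+2|b(y)-b(x)|$. Also $|g(y)-g(x)|\le\varepsilon M(x)$. The difference $|M(y)-M(x)|$ is at most the larger of these two differences. Since $0\le\sigma\le M(x)$, it follows that

$$|f_g(y)-f_g(x)|\le\max\{\delta b(x),\varepsilon M(x)\}+O(\varepsilon)\sigma\le\delta M(x)-\tfrac\delta2\sigma.$$

Finally, $M(x)=|x-y|$, and $\sigma>0$ outside $\Gamma$ by (10). $\square$

**Proposition 10.** *Suppose that (R1) and (R2) hold and (R3) fails. Then there is an operator on $H=C=\mathbb R^2$, satisfying (C1)–(C4) and having at most one exceptional zero, for which the run with $\lambda_0=1$ and $u^0=(-1,0)$ is bounded and does not converge.*

*Proof.* We construct a suitable floor in four steps.

*Step 1: estimates for an arbitrary floor.* By (12), a run for $f_g$ has $\lambda_k=1$ for all $k$, and

$$(1-\delta)M_g(u^k)\le M_g(v^k)\le2M_g(u^k).\tag{13}$$

Put $\tau_k=\mu_kM_g(v^k)/|u^k|=O(\varepsilon)$. Since $\nu(v^k)=(iu^k/|u^k|)(1+O(\varepsilon))$, the principal logarithm of $u^{k+1}/u^k$ equals $i\tau_k(1+O(\varepsilon))$. Adding these logarithms, we write $u^k=e^{X_k+i\Theta_k}$ with $X_0=0$ and $\Theta_0=\pi$. Then

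$$\tfrac12\tau_k\le\Theta_{k+1}-\Theta_k\le2\tau_k\le1,\qquad|X_{k+1}-X_k|\le\Theta_{k+1}-\Theta_k.\tag{14}$$

By (6) with $x^*=0$, we have $|u^{k+1}|^2/|u^k|^2\le1+(\mu_k-\mu^*)_+\tau_k$. Thus

$$X_{k+1}-X_k\le(\mu_k-\mu^*)_+(\Theta_{k+1}-\Theta_k).\tag{15}$$

We record two consequences.

(P1) If $\{\Theta_k\}$ is bounded, then $u^k$ converges to a positive real number $z$ with $g(z)=0$. Indeed, (14) gives a nonzero limit $z$ and $\sum\tau_k<\infty$. Then (R1) and (13) give $M_g(z)=0$.

(P2) If $g(u^k)=0$, then $\Theta_{k+1}-\Theta_k\le8\mu_k\beta(\Theta_k)\le\frac12\operatorname{dist}(\Theta_k,2\pi\mathbb Z)$.

*Step 2: a lap with a small positive loss.* Let $f_0$ be the operator with floor zero, and put $\Phi(x)=x-\mu^*f_0(x-f_0(x))$. This map is continuous. By (11), $U_j-f_0(U_j)=V_j$ and $\Phi(U_j)=U_{j+1}$. By Lemmas 1 and 9, $|\Phi(x)|\le|x|$, with strict inequality outside $\Gamma$.

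Fix $n\ge1$ and choose $J$ with $\theta_{-J}<2^{-n}$. Take $q=e^{i\vartheta}\notin\Gamma$ so close to $U_{-J}$ that

$$0<\vartheta<2^{-n},\qquad0<\ell:=-\log|\Phi^{2J}(q)|<2^{-n}.$$

Consider the run for $f_0$ started from $q$ at the beginning of a $(2J,\xi)$-window. As $\xi\to0$, each marked step tends to $\Phi$ locally uniformly, and the other steps change $\log u^k$ by $O(\xi)$ in total. Recall that $|V_j|<|U_j|$ and $m(U_j)>0$. Thus, if $q$ is close enough to $U_{-J}$, there are $\xi,m_0>0$ such that the following hold in every $(2J,\xi)$-window.

(a) At each step, $|v^k|<|u^k|$ and $m(u^k),m(v^k)\ge m_0$.

(b) The logarithm of the final modulus lies in $[-9\ell/8,-7\ell/8]$.

(c) The final argument, continued from $\vartheta$, lies in $(2\pi-2^{-n},2\pi)$.

Since $f_0$ is positively homogeneous, starting from a positive multiple of $q$ just rescales this run.

*Step 3: adding a lap.* We construct floors $g_1\le g_2\le\cdots$ and numbers $0<z_n<a_n$ with the following property.

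(H$_n$) The floor $g_n$ vanishes on $\{|x|\le a_n\}$. Its run from $u^0=-1$ satisfies $\Theta_k<2\pi n$ for all $k$, $\Theta_k\to2\pi n$, and $u^k\to z_n$.

By (P1) and (P2), we can take $g_1=0$ and $a_1=2z_1$.

Assume (H$_n$), and take $J,q,\vartheta,\ell,\xi,m_0$ from Step 2. Put $h=\min\{\ell/8,\log(a_n/z_n)\}$. Choose $N=N_n$, larger than all earlier $N_j$, such that

$$|X_N-\log z_n|+(2\pi n-\Theta_N)\le\frac h2,\qquad4\pi\sup_{k\ge N}(\mu_k-\mu^*)_+\le\frac h2.\tag{16}$$

Set $a_{n+1}=z_ne^{-\ell/4}$ and consider the floors

$$g^s(x)=\max\big\{g_n(x),\ \min\{s,\varepsilon(|x|-a_{n+1})_+\}\big\},\qquad s\ge0.$$

The run for $g_n$ never becomes stationary, so by (13), $M_{g_n}$ is positive at all its points $u^k,v^k$. Choose $s_0>0$ smaller than these values for $k\le N$, and smaller than $m_0z_n/e$. For $s\le s_0$, passing from $g_n$ to $g^s$ changes neither these points nor the operator at them. By (15) and (16), the run for $g^s$ satisfies

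$$X_k\le X_j+h/2\quad\text{whenever }N\le j\le k\text{ and }\Theta_k\le2\pi(n+1).\tag{17}$$

In particular, $|u^k|\le z_ne^h\le a_n$ for such $k$.

For $s=s_0$, the angle $\Theta_k$ eventually exceeds $2\pi n+\vartheta$. Otherwise, (P1) gives $\Theta_k\to2\pi n$ and a limit $z$ with $g^{s_0}(z)=0$. But (14) and (16) give $z\ge z_ne^{-h}>a_{n+1}$, so $g^{s_0}(z)>0$.

By Lemma 8, there is a $(2J,\xi)$-window $[k',k'')$ with $k'>N$ and with $\Theta_{k'}>2\pi n+\vartheta$ for $s=s_0$. For $s=0$, we have $\Theta_{k'}<2\pi n$. Since $\Theta_{k'}$ is continuous in $s$, some $s\in(0,s_0)$ gives $\Theta_{k'}=2\pi n+\vartheta$. Put $g_{n+1}=g^s$ for this $s$. Then $u^{k'}=e^{X_{k'}}q$, and (14), (16), and (17) give

$$\log z_n-h-2^{-n}\le X_{k'}\le\log z_n+h.$$

In particular, $e^{X_{k'}}\ge z_n/e$.

During the window, the run coincides with the rescaled run of Step 2. To see this, suppose that they agree at index $k$. By (a), (c), and (17), the two points used in the next step of the rescaled run lie in $\{|x|\le a_n\}$. At both points, $g_{n+1}\le s_0\le m$. So the runs agree at index $k+1$.

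By (b) and (c), we conclude that

$$\log z_n-3\cdot2^{-n}\le X_{k''}\le\log z_n-\tfrac34\ell,\qquad0<2\pi(n+1)-\Theta_{k''}<2^{-n}.$$

If $k\ge k''$ and $\Theta_k<2\pi(n+1)$, then (17) gives $|u^k|\le z_ne^{-\ell/2}<a_{n+1}$. Hence $g_{n+1}(u^k)=0$, and (P2) gives $\Theta_{k+1}<2\pi(n+1)$. Now (P1) yields (H$_{n+1}$). By (14),

$$\log z_n-4\cdot2^{-n}\le\log z_{n+1}<\log z_n.\tag{18}$$

*Step 4: passage to the limit.* By (18), $z_n$ decreases to some $z_\infty>0$. The function $g_\infty=\sup_ng_n$ is a floor, and its run agrees with that of $g_n$ up to index $N_n$. For this run, $\Theta_k\to\infty$ and $X_{N_n}\to\log z_\infty$ by (16). By (15) and (16),

$$X_{N_{n+1}}-o(1)\le X_k\le X_{N_n}+o(1),\qquad N_n\le k\le N_{n+1}.$$

Thus $|u^k|\to z_\infty>0$. Since $\Theta_k\to\infty$ with increments at most $1$, the run does not converge.

It remains to arrange (C3). Let $E=\{u^k,v^k:k\ge0\}$, and put

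$$g=\max\{g_\infty,\ \varepsilon\operatorname{dist}(\cdot,E\cup\{0\})\}.$$

This floor has the same run as $g_\infty$, and $M_g>0$ on $E$. A nonzero zero $x$ of $f_g$ is therefore a positive real number in $\overline E\setminus E$. It is the limit of a subsequence of $\{u^k\}$ or of $\{v^k\}$. By (13), $|u^k-v^k|=M_g(u^k)\to0$ along that subsequence, so $x=z_\infty$. Thus $f_g$ has no zeros except $0$ and possibly $z_\infty$. Lemma 9 completes the proof. $\square$

*Proof of Theorem 4.* Proposition 6 gives (iii)$\Rightarrow$(i), and (i)$\Rightarrow$(ii) is immediate.

Assume (ii). If $\sum\mu_k<\infty$, take $f(x)=\alpha x$ with $0<\alpha\le\delta$ and $\alpha\sup\mu_k<1$. Then $\lambda_k=1$ and $u^{k+1}=(1-\alpha(1-\alpha)\mu_k)u^k$. For $u^0\ne0$, the limit is nonzero and is not a solution. Hence (R1) holds. Proposition 7 gives (R2), and then Proposition 10 gives (R3). $\square$

**Corollary 11.** *Statement (i) of Theorem 4 holds in each of the following cases:*

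*(a) $\sum\mu_k=\infty$ and $\limsup\mu_k<\mu^*$;*

*(b) $\mu_{2k}=1$ and $\mu_{2k+1}=\mu^*+1/\log(k+2)$.*

*It fails in each of the following cases:*

*(c) $\mu_k\to\mu^*$;*

*(d) $\mu_k=\mu^*$ for $2^n\le k<2^n+n$, $n\ge1$, and $\mu_k=1$ otherwise.*

*In particular, (3) does not imply (i).*

*Proof.* Conditions (R1) and (R2) hold in all four cases. As the weight of $I$ tends to infinity, the quotient in (R3) is at most $\limsup\mu_k+o(1)$ in case (a). In case (b), it tends to $(1+(\mu^*)^2)/(1+\mu^*)<\mu^*$. In cases (c) and (d), it tends to $\mu^*$ along suitable intervals. Sequence (d) and the sequence $\mu_k=\mu^*-1/(k+1)$ both satisfy (3). $\square$

The example in Proposition 10 uses two features of the setting of [7]. An exceptional zero is allowed, and the step size rule tests the Lipschitz inequality only on the pairs $(u^k,v^k)$. Both are needed for an unconstrained finite-dimensional counterexample under (3).

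**Proposition 12.** *Assume (C1)–(C4) and (3). Algorithm 1 converges weakly to a solution if either*

*(a) $\dim H<\infty$ and there is no exceptional zero, or*

*(b) $C=H$ and $\lambda_0\eta\le\delta$.*

*Proof.* (a) In (9), we now have $\epsilon_k\le2(\delta_k-\delta)=O(\lambda_k-\lambda_{k+1})$, which is summable. Since $\varrho$ is Lipschitz and vanishes at each dual solution $x^*$, we also have $\|d^k\|^2=O(E_k)$. Thus $E_k$ converges and $\sum\mu_k(\mu^*-\mu_k)\|d^k\|^2<\infty$. By (3), there is a subsequence along which $r^k\to0$ and $u^k$ converges to some $p$. By Lemma 5(a), $p$ is a dual solution. Taking $x^*=p$ gives $u^k\to p$.

(b) Here $\lambda_k=\lambda_0$, and $\lambda_0f$ is $\delta$-Lipschitz. By (6), the numbers

$$Q_k=\|r^k\|^2-\|r^k-\mu_kd^k\|^2\ge\mu_k(\mu^*-\mu_k)\|d^k\|^2$$

are summable, and the distance to each dual solution is nonincreasing. By (3), $\liminf\|r^k\|=0$. We claim that, for a constant $B$,

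$$\|r^k\|\big(\|r^k\|-\|r^{k+1}\|\big)\le BQ_k.\tag{19}$$

If $\mu_k\le\mu^*/2$, this follows from $\|r^{k+1}-r^k\|\le\delta\mu_k\|d^k\|$ and $(1-\delta)\|r^k\|\le\|d^k\|$.

Suppose that $\mu_k>\mu^*/2$. Since $u^{k+1}-v^k=r^k-\mu_kd^k$ has norm at most $\|r^k\|$, Remark 3 gives $\|r^{k+1}\|\ge\|d^k\|-\delta\|r^k\|$. By the first inequality in (7),

$$Q_k\ge\mu_k\frac{1-\delta}{1+\delta}\big((1+\delta)^2\|r^k\|^2-\|d^k\|^2\big)\ge\mu_k(1-\delta)\|r^k\|\big((1+\delta)\|r^k\|-\|d^k\|\big).$$

These two estimates prove (19).

It follows that $\|r^k\|^2\le\|r^j\|^2+2B\sum_{l\ge k}Q_l$ for all $j\ge k$. Taking the lower limit in $j$ shows that $r^k\to0$. Lemma 5(b) applies. $\square$

*Remark 13.* Theorem 4 concerns sequences prescribed in advance, and the counterexamples depend on $\delta$ and $\{\mu_k\}$. Dividing $f$ by $\lambda_0$ adapts them to any initial step size.

*Remark 14.* The necessity part of Theorem 4 does not extend to the subclass of monotone operators. If $f$ is monotone, then $\langle r-d,r\rangle\ge0$ in Lemma 1, so $\|d\|^2\le(1+t^2)\langle r,d\rangle$. The proof of Proposition 6 then works with $\mu^*$ replaced by the larger number $2/(1+\delta^2)$. We do not determine the exact range for that subclass.
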